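# The block length of universal superposition codes: worst-case bounds for the compound quantum broadcast channel with confidential messages

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We bound the block length needed to come within a fixed number of bits of the rate regions of Boche, Janßen and Saeedinaeeni for the compound classical-quantum-quantum broadcast channel with confidential messages. Error and leakage are fixed. The worst case is taken over all uncertainty sets with at most $k$ input letters and outputs of dimension at most $d$, for large $k$ and $d$.

For the single-letter region the answer is $\Theta(\min\{k,d^2\}\,d^2)$. For the single-letter rate of one message, without a time-sharing variable, it is $\Theta(\min\{k,d\}\,d^2)$. On large alphabets, superposition therefore raises the required length from $d^3$ to $d^4$. For each fixed $l$, the $l$-letter region requires length $\Theta(kd^2)$ whenever $k\le d^l$. For the whole capacity region there is no bound in terms of $d$ alone, even for deterministic channels with one-bit outputs. The results hold for both common and public broadcast messages.

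## 2 Introduction

A code for a compound channel has to serve every member of an uncertainty set. Capacity theorems say which rates survive this requirement, but not how long a code must be before those rates become available. For a known channel with $d$-dimensional outputs, order $\log^2 d$ channel uses bring a public message within a fixed number of bits of capacity. For an unknown channel, the receiver must also cope with the many parameters that describe it.

Boche, Janßen and Saeedinaeeni [1] determined the capacity regions of the compound classical-quantum-quantum (cqq) broadcast channel with confidential messages, extending the classical results of [2, 3]. Alice sends a confidential message to Bob, together with a broadcast message. The broadcast message is called common if Eve must decode it too, and public otherwise. Each region is a union of $l$-letter regions, attained by universal superposition codes. The proof replaces the uncertainty set by a net. With $k$ input letters and a $d$-dimensional output, the logarithm of the size of the net is proportional to $kd^2$. We ask how far this cost can be reduced by any coding scheme.

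Universal codes for one receiver go back to [4, 5]. The closest work since [1] is by Hayashi and Cai [6], who constructed deterministic universal superposition codes, and by Matsuura, Hayashi and Hsieh [7], who constructed fully universal private codes. Their decoders use Schur–Weyl duality and pay a factor $(n+1)^{O(kd^2)}$ at block length $n$; see [7, Eq. (26)]. Further universal protocols appear in [8, 9], the latter with sample-complexity guarantees. On the converse side, Watanabe, Hayashi, Matsuura and Cheng [10] showed that universality can lower the error exponent. We know of no earlier lower bound on the length of universal superposition codes, and of no upper bound for them that is independent of $k$.

Our bounds come from counting the letters that a code is forced to use. Bob needs order $d^2$ occurrences of a letter to exploit its unknown output state, so Alice would like to use few letters. For one message, a random sample of order $d$ letters preserves the single-letter rate. A superposition code can be built from order $d$ cloud centres with order $d$ satellites each. This gives the upper bounds $d^3$ and $d^4$.

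The main converse shows that secrecy can force all of these $d^2$ letters on Alice. Too few cloud centres lower the total rate. Too few satellites per centre let Eve narrow down what Bob receives. In our example this keeps short codes within an absolute constant of time sharing, although long codes beat time sharing by an arbitrarily large amount. For $l$-letter rates, secrecy can force order $d^l$ letters. Hence the order $kd^2$ cannot be improved for the multi-letter regions of [1].

Several tools are borrowed. The direct part uses the post-selection bound [11], a pinched variant of Hayashi's universal test [5, 12], and Ahlswede's elimination technique [13]. Randomly rotated flat states are standard hard instances in state testing and tomography [14, 15], and the cost $d^2$ of a single unknown state is familiar from there. Our converse lemma is in the spirit of the hypothesis-testing converse in [16]. Theorem 6 is a relative of the unbounded superadditivity results [17, 18], which concern known quantum channels of growing dimension.

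Section 3 fixes notation and Section 4 states the results. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 treats quantum inputs, and Section 8 contains concluding remarks. Standard inequalities and the proofs of the technical lemmas are in the appendices.

## 3 Notation and conventions

Alphabets are finite, Hilbert spaces are finite dimensional, and $\log$ has base two. We write $[m]=\{1,\dots,m\}$, $S(\cdot)$ for the von Neumann entropy and $I(\cdot\,;\cdot)$ for the mutual information. For a Hermitian operator $A$, the symbol $\{A>c\}$ denotes the spectral projection onto eigenvalues above $c$, and similarly for other inequalities.

A cqq channel $W$ maps an alphabet $\mathcal X$ to states on $\mathcal H_B\otimes\mathcal H_E$. Its marginals are $W_B$ and $W_E$. When we specify only the marginals, $W(x)$ is their tensor product. Distances between channels are measured by $\max_x\|W(x)-W'(x)\|_1$.

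## 4 Basic definitions and main results

Let $\mathcal W=\{W_s\}_{s\in S}$ be a set of cqq channels. It has *size* $(k,d)$ if $|\mathcal X|\le k$ and $\dim\mathcal H_B,\dim\mathcal H_E\le d$. As in [1], BCC denotes the scenario with a common message and TPC the scenario with a public message. We call the broadcast message $m_0$ in both.

**Definition 1 (Codes).** A TPC code of length $n$ consists of a stochastic encoder from $[M_0]\times[M_c]$ to $\mathcal X^n$ and a POVM $(D_{m_0,m_c})$ on $\mathcal H_B^{\otimes n}$. A BCC code also has a POVM on $\mathcal H_E^{\otimes n}$ for decoding $m_0$. The rates are $\frac1n\log M_0$ and $\frac1n\log M_c$.

For independent uniform messages $\mathsf M_0,\mathsf M_c$, let $e_B$ and $e_E$ be the suprema over $s$ of the average decoding errors. The leakage is
$$\iota=\sup_s I(\mathsf M_c;E^n|\mathsf M_0)_s .$$
The code is *$\epsilon$-good* if $e_B,\iota\le\epsilon$ and, in the BCC scenario, $e_E\le\epsilon$.

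Let $p$ be the distribution of a Markov chain $U-Y-X^l$. Evaluating information quantities on the output of $W_s^{\otimes l}$, put
$$R_0(p)=\frac1l\inf_s\min\{I(U;B)_s,I(U;E)_s\},\qquad R_c(p)=\frac1l\Big(\inf_sI(Y;B|U)_s-\sup_sI(Y;E|U)_s\Big).\tag{1}$$
In the TPC scenario the term $I(U;E)_s$ is omitted. By [1], the capacity region is the closure of the set of nonnegative pairs lying below $(R_0(p),R_c(p))$ for some $l$ and $p$.

**Definition 2 (Sufficient block length).** Fix a scenario, $\delta>0$ and $\epsilon\in(0,1)$. Let $N_l(k,d)$ be the least $N$ with the following property. For every $\mathcal W$ of size $(k,d)$, every $l$-letter $p$ and every $n\ge N$, there is an $\epsilon$-good code of length $n$ with rates at least $R_0(p)-\delta$ and $R_c(p)-\delta$.

Define $N^0(k,d)$ in the same way with $l=1$ and $Y=U$ (broadcast message only). Define $N^c(k,d)$ with $l=1$ and $U$ constant (confidential message only).

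Below, $\lesssim$ and $\asymp$ hide positive constants that depend only on $\delta,\epsilon,l$. Upper bounds hold for all $k,d$. Lower bounds hold once $k$ and $d$ exceed a constant that depends only on $\delta,\epsilon,l$.

**Theorem 3.** In both scenarios,
$$N_1(k,d)\asymp\min\{k,d^2\}\,d^2,\qquad N^0(k,d)\asymp N^c(k,d)\asymp\min\{k,d\}\,d^2 .$$

The lower bound on $N_1$ follows from a stronger statement about time sharing.

**Theorem 4.** Let $64\le q\le m\le r$ be integers, where $q,m$ are powers of $64$ and $r\ge512$. Put $\Lambda=\log m+\frac13\log q$. There is a compound cqq channel of size $(3m^2q,\,5qr)$ with the following properties in both scenarios.

1. The pairs $(\Lambda,0)$ and $(0,\Lambda/2)$ are attained at length one with zero error and zero leakage. The broadcast capacity is at most $\Lambda+\log3$, and the confidential capacity is $\Lambda/2$.
2. Some single-letter $p$ has $R_0(p)+2R_c(p)=\Lambda+\frac13\log q$.
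3. Every code of length $n\le m^2r^2/(18q^3)$ whose rates satisfy $R_0+2R_c\ge\Lambda+18$ has
$$1-e_B\le\frac{\iota+3}{n}+\exp\Big(-\frac{n}{2\log^2m}\Big).$$

Time sharing between the two codes in part 1 gives the line $R_0+2R_c=\Lambda$. Take $q$ a large constant and $m,r$ of order $d$. Then good codes with $\log^2d\ll n\le c_qd^4$ exceed this line by less than $18$ bits, while long codes exceed it by $\frac13\log q$. If instead $q\approx d^\gamma$ and $m\approx r\approx d^{1-\gamma}$ with $0<\gamma<\frac12$, long codes gain a constant factor, and part 3 applies up to order $d^{4-7\gamma}$.

We turn to the multi-letter regions.

**Theorem 5.** For each $l$, in both scenarios,
$$\min\{k,d^l\}\,d^2\ \lesssim\ N_l(k,d)\ \lesssim\ \min\{kd^2,\,d^{4l}\}.$$
In particular, $N_l(k,d)\asymp kd^2$ for $k\le d^l$. The lower bound already holds with $U$ constant.

The capacity for a common or public message alone is a single-letter quantity [4, 6]. By Theorem 3 it is approached at length $O(d^3)$, whatever the input alphabet. No such statement holds for confidential messages.

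**Theorem 6.** For integers $1\le j<l$ there is a finite set of deterministic classical channels, with $l2^l$ input letters and one output bit per receiver, such that:

1. the confidential capacity is at least $1-j/l$;
2. every $\frac1{25}$-good code with $M_c\ge2$ has length at least $2^{(j-1)/2}$.

Moreover, for every $L$ and $\delta\in(0,1)$, one of these sets has confidential capacity at least $1-\delta$, while $R_c(p)\le\delta$ for all $p$ on at most $L$ letters.

## 5 Short codes for the broadcast channel

In this section we prove the upper bounds. Fix $l$ and $\eta\in(0,1]$. A quantity is *negligible* if it is bounded by a function of $n$ that depends only on $\eta,l$ and decays faster than every power of $n$. We begin with four lemmas, proved in Appendix B.

**Lemma 7.** Let $|\mathcal X|\le k$ and $\dim\mathcal H\le d$. There are states $\Omega(\mathbf x)$, $\mathbf x\in\mathcal X^n$, such that every channel $V$ from $\mathcal X$ to states on $\mathcal H$ satisfies
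$$V^{\otimes n}(\mathbf x)\le\binom{n+kd^2}{kd^2}\,\Omega(\mathbf x).$$

**Lemma 8.** Let $Z$ be a finite random variable, let $P_z$ be states in dimension $D$, and let $\lambda>0$. There are projections $T_z$ with $\mathbb E\,T_Z\le\lambda^{-1}\mathbb 1$ and the following property. For all $\Gamma,\mu,\nu>0$ and all states $\rho_z\le\Gamma P_z$, with $\sigma=\mathbb E\rho_Z$,
$$\mathbb E\operatorname{tr}\rho_Z(\mathbb 1-T_Z)\le\mathbb E\operatorname{tr}\rho_Z\{\rho_Z<\mu\}+\operatorname{tr}\sigma\{\sigma>\nu\}+4\sqrt{(2+\log D)\,\Gamma\lambda\nu/\mu}.$$

**Lemma 9.** Let $\rho_1,\dots,\rho_n$ be i.i.d. random states in dimension at most $n^l$, and put $h=\mathbb ES(\rho_1)$. The expected sum of those eigenvalues of $\rho_1\otimes\dots\otimes\rho_n$ that lie outside $[2^{-n(h+\eta)},2^{-n(h-\eta)}]$ is negligible.

**Lemma 10.** Let $\hat\rho$ be the average of $K$ i.i.d. random states with mean $\sigma$, in dimension at most $d$. Then
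$$0\le S(\sigma)-\mathbb ES(\hat\rho)\le\log(1+d/K).$$
Changing one of the $K$ states changes $S(\hat\rho)$ by at most $\log(edK)/K$.

### 5.1 Codes for a given input alphabet

**Proposition 11.** There is a constant $C=C(\eta,l)\ge1$ with the following property. Let $\mathcal G$ be a nonempty set of channels of size $(k,d)$, and let $p$ be an $l$-letter distribution. Suppose that every member of $\mathcal G$ satisfies
$$I(U;B)\ge r_0,\qquad I(Y;B|U)\ge r_B,\qquad I(Y;E|U)\le r_E,$$
and, in the BCC scenario, $I(U;E)\ge r_0$. Then for $n\ge Ckd^2$ there is a code of length $nl$ for $\mathcal G$, with negligible errors and leakage, such that
$$M_0=\lceil2^{n(r_0-7\eta)}\rceil,\qquad M_c=\lceil2^{n(r_B-r_E-10\eta)}\rceil .$$

*Proof.* We treat BCC. For TPC, omit Eve's test and decoder.

Apply Lemma 7 at length $nl$ to each receiver $\gamma\in\{B,E\}$, and call the binomial coefficient $\Gamma$. For large $C$,
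$$\log\Gamma\le kd^2\log\big(e(1+nl/(kd^2))\big)\le n\eta .$$
For $\mathbf u\in\mathcal U^n$, let $V_\gamma(\mathbf u)$ and $\Omega_\gamma(\mathbf u)$ be the averages of $V_\gamma^{\otimes nl}(\mathbf x)$ and $\Omega_\gamma(\mathbf x)$ under $p^{\otimes n}(\mathbf x|\mathbf u)$. Define $V_\gamma(\mathbf y)$ and $\Omega_\gamma(\mathbf y)$ likewise. By linearity, $V_\gamma(\cdot)\le\Gamma\Omega_\gamma(\cdot)$.

*Tests.* Apply Lemma 8 to the states $\Omega_\gamma(\mathbf u)$, with $Z=U^n$ and $\lambda_0=2^{n(r_0-4\eta)}$. This gives projections $T^\gamma_{\mathbf u}$. For each $\mathbf u$, apply it also to the states $\Omega_B(\mathbf y)$, with $Z\sim p^{\otimes n}(\mathbf y|\mathbf u)$ and $\lambda_1=2^{n(r_B-4\eta)}$. This gives projections $T_{\mathbf u,\mathbf y}$. None of these depends on the channel.

For $V\in\mathcal G$ and $(\mathbf u,\mathbf y)\sim p^{\otimes n}$, we claim that each of
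$$\operatorname{tr}V_B(\mathbf y)(\mathbb 1-T^B_{\mathbf u}),\qquad\operatorname{tr}V_E(\mathbf y)(\mathbb 1-T^E_{\mathbf u}),\qquad\operatorname{tr}V_B(\mathbf y)(\mathbb 1-T_{\mathbf u,\mathbf y})\tag{2}$$
has negligible expectation. For the first two, average over $\mathbf y$ given $\mathbf u$, and take $\mu=2^{-n(S(\gamma|U)+\eta)}$ and $\nu=2^{-n(S(\gamma)-\eta)}$. For the third, take $\mu=2^{-n(S(B|Y)+\eta)}$ and $\nu=2^{-n(S(B|U)-\eta)}$, and average the bound over $\mathbf u$. In each case $\Gamma\lambda\nu/\mu\le2^{-n\eta}$, and Lemma 9 controls the other two terms of Lemma 8.

*Random codebooks.* Put $J=\lceil2^{n\eta}\rceil$ and $L=\lceil2^{n(r_E+3\eta)}\rceil$. For $t\in[J]$ and $m_0\in[M_0]$, draw independent words $\mathbf u(t,m_0)\sim p_U^{\otimes n}$. Given these, draw independent words $\mathbf y(t,m_0,m_c,\ell)\sim p^{\otimes n}(\cdot|\mathbf u(t,m_0))$ for $m_c\in[M_c]$ and $\ell\in[L]$.

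For fixed $t,m_0,m_c$, abbreviate these words by $\mathbf u$ and $\mathbf y_\ell$. We claim that
$$\Big\|\frac1L\sum_\ell V_E(\mathbf y_\ell)-V_E(\mathbf u)\Big\|_1\tag{3}$$
also has negligible expectation. Put $\Pi=\{V_E(\mathbf u)\ge2^{-n(S(E|U)+\eta)}\}$, $\mu'=2^{-n(S(E|Y)-\eta)}$ and
$$A_{\mathbf y}=\Pi\,V_E(\mathbf y)\{V_E(\mathbf y)\le\mu'\}\,\Pi .$$
By Lemma 9 and (A2), $\mathbb E\|V_E(\mathbf y)-A_{\mathbf y}\|_1$ is negligible. Given $\mathbf u$, the $A_{\mathbf y_\ell}$ are i.i.d., supported on $\Pi$, and satisfy $\operatorname{tr}A_{\mathbf y}^2\le\mu'$. By Cauchy–Schwarz, the expected trace-norm deviation of their average from its conditional mean is at most $\sqrt{\mu'\operatorname{tr}\Pi/L}\le2^{-n\eta/2}$. This proves the claim.

*Selection of one realization.* Let $\Phi_t(V)\in[0,5]$ be the sum of the four quantities in (2) and (3), each averaged over the indices of codebook $t$. The $\Phi_t(V)$ are independent in $t$, have negligible mean, and are $5nl$-Lipschitz in $V$.

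By a volume bound, $\mathcal G$ contains a $2^{-n}$-net with at most $(3\cdot2^n)^{kd^4}\le2^{(n+2)n^2}$ elements. At each net point, Hoeffding's inequality shows that $\frac1J\sum_t\Phi_t$ exceeds its mean by more than $J^{-1/3}$ with probability at most $\exp(-2J^{1/3}/25)$. Hence, for large $C$, with probability greater than $\frac12$,
$$\sup_{V\in\mathcal G}\frac1J\sum_t\Phi_t(V)\quad\text{is negligible.}\tag{4}$$

For a word $\mathbf y=\mathbf y(t,m_0,m_c,\ell)$, consider also
$$\Gamma\sum_{\gamma}\sum_{(t',m_0')\ne(t,m_0)}\operatorname{tr}\Omega_\gamma(\mathbf y)T^\gamma_{\mathbf u(t',m_0')}\;+\;\Gamma\sum_{(t',m_c',\ell')\ne(t,m_c,\ell)}\operatorname{tr}\Omega_B(\mathbf y)T_{\mathbf u(t',m_0),\,\mathbf y(t',m_0,m_c',\ell')}.$$
Omit the first sum if $M_0=1$ and the second if $M_c=1$. Let $\Psi$ be the average of this expression over all indices. It does not depend on $V$. By the operator bound in Lemma 8, the two sums, when present, contribute at most $2\Gamma JM_0/\lambda_0$ and $\Gamma JM_cL/\lambda_1$ in expectation. Thus $\mathbb E\Psi\le16\cdot2^{-n\eta}$. We can therefore fix codebooks satisfying both (4) and $\Psi\le32\cdot2^{-n\eta}$.

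*The code.* Alice chooses $t$ and $\ell$ uniformly and draws her input from $p^{\otimes n}(\cdot|\mathbf y(t,m_0,m_c,\ell))$. Each receiver applies the square-root measurement of the projections $T^\gamma_{\mathbf u(t,m_0)}$, coarse-grained so that only $m_0$ is read. Given $m_0$, Bob applies the square-root measurement of the projections $T_{\mathbf u(t,m_0),\mathbf y(t,m_0,m_c,\ell)}$ and reads $m_c$. A stage with only one possible message is skipped.

By (A1) and $V_\gamma\le\Gamma\Omega_\gamma$, the error of each stage on the undisturbed state is at most $\frac2J\sum_t\Phi_t(V)+4\Psi$. This is negligible. By (A2), so is the error of Bob's two stages in sequence.

Finally, $t$ is independent of the messages, so revealing it to Eve cannot decrease the leakage. Given $(t,m_0)$, compare her state for each $m_c$, and the average of these states, with $V_E(\mathbf u(t,m_0))$. By (A3) and concavity, the leakage is at most $2(xnl\log d+2\sqrt x)$, where $x$ is the quantity in (4). This is negligible. ∎

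Apply the proposition with $\mathcal G=\mathcal W$ and $\eta=\min\{1,\delta/20\}$. If the desired length is not a multiple of $l$, append fixed letters, which costs at most $(\log d)/n$ in each rate. Enlarging the constant so that errors and leakage are below $\epsilon$, we obtain
$$N_l(k,d)\lesssim kd^2.\tag{5}$$

### 5.2 Reduction of the input alphabet

**Proposition 12.** For all $k$, we have $N_1(k,d)\lesssim d^4$, $\ N^0(k,d),N^c(k,d)\lesssim d^3$, and $N_l(k,d)\lesssim d^{4l}$.

*Proof.* Let $l=1$ and $K=\lfloor(n/C)^{1/4}\rfloor$. If $n$ is at least a sufficiently large multiple of $d^4$, then $K\ge2d/\eta$, and hence $n\ge CK^2d^2$.

Draw a random table $\Theta$ with $K$ independent rows. Row $a$ consists of $u_a\sim p_U$ and conditionally independent entries $y_{a1},\dots,y_{aK}\sim p(\cdot|u_a)$. The table defines channels on the alphabet $[K]^2$:
$$V_s^\Theta(a,b)=\sum_xp(x|y_{ab})W_s(x).$$
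Give them the uniform input, with auxiliary variables $U'=a$ and $Y'=(a,b)$.

Fix $s$ and a receiver $\gamma$. We compare three entropies of $V_s^\Theta$ with those of $(W_s,p)$.

- The mean of $S(\gamma|Y')$ equals $S(\gamma|Y)$.
- The mean of $S(\gamma|U')$ is within $\eta$ of $S(\gamma|U)$, by Lemma 10 applied within each row, given $u_a$.
- The mean of the output entropy is within $\eta$ of $S(\gamma)$, by Lemma 10 applied to the $K$ row averages.

Changing one row changes each of these entropies by at most $\log(edK)/K$. Since $d\le K$, (A4) shows that all of them are within $2\eta$ of their targets, except with negligible probability. The mutual informations in (1) are then within $4\eta$ of their targets.

Set
$$r_0=R_0(p)-4\eta,\qquad r_B=\inf_sI(Y;B|U)_s-4\eta,\qquad r_E=\sup_sI(Y;E|U)_s+4\eta .$$
Let $\mathcal G$ be the set of all channels on $[K]^2$, with the given output spaces, that satisfy the hypotheses of Proposition 11 for $U',Y'$ and these numbers. For each $s$, the probability that $V_s^\Theta\notin\mathcal G$ is negligible.

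Take a code for $\mathcal G$. Alice draws $\Theta$ privately and uses this code over $V_s^\Theta$. The decoders do not depend on $\Theta$, so this is a code for $\mathcal W$, and its errors are negligible. Its leakage is bounded by the leakage given $\Theta$, to which the exceptional tables contribute at most $n\log d$ times their probability. So the leakage is negligible too. Each rate loses at most $18\eta\le\delta$.

For $N^0$ and $N^c$, take $K=\lfloor(n/C)^{1/3}\rfloor$ and draw only $y_1,\dots,y_K\sim p_Y$. The effective alphabet is $[K]$, with $U'=Y'$ or $U'$ constant, respectively. The same argument applies once $n$ is a large multiple of $d^3$.

For general $l$, apply the first bound, with gap $\delta/2$, to $\{W_s^{\otimes l}\}$, whose output dimensions are at most $d^l$. Then append fixed letters as before. ∎

Since $N^0,N^c\le N_1$, inequality (5) and Proposition 12 give all upper bounds in Theorems 3 and 5.

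## 6 Outer bounds for short codes

Every BCC code is a TPC code, so it suffices to bound TPC codes. We put a probability measure on $S$. Let $\bar B(\mathbf x)$ be Bob's output on the word $\mathbf x$, averaged over $s$.

Suppose that Eve's output is classical and that only finitely many marginals $W_{E,s}$ occur. Her *view* $F$ is the pair consisting of her marginal channel and her output word.

**Lemma 13.** Let $Q_0$ and $Q_f$, one for each view $f$, be positive semidefinite operators on $\mathcal H_B^{\otimes n}$. Suppose that for every $\mathbf x$, the view on input $\mathbf x$ can be coupled with a random state $\rho$ and a random operator $\Delta\ge0$ so that
$$\mathbb E\rho=\bar B(\mathbf x),\qquad\rho\le Q_0+Q_F+\Delta,\qquad\mathbb E\operatorname{tr}\Delta\le\xi .$$
Then every code of length $n$ satisfies
$$1-e_B\le\frac{\operatorname{tr}Q_0}{M_0M_c}+\frac{2^n\max_f\operatorname{tr}Q_f}{M_c}+\frac{\iota+1}{n}+\xi .$$
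If all $Q_f$ vanish, the two middle terms can be omitted and no assumption on Eve is needed.

*Proof.* Draw the messages, then the input word, then $(F,\rho,\Delta)$. The messages and $F$ have their true joint law, so $I(\mathsf M_c;F|\mathsf M_0)\le\iota$.

This information is the mean of $i=\log\big(M_c\Pr(\mathsf M_c|\mathsf M_0,F)\big)$. Since $x\log(1/x)\le1$, the negative part of $i$ has mean at most one. Markov's inequality gives $\Pr(i>n)\le(\iota+1)/n$.

We have $1-e_B\le\mathbb E\operatorname{tr}D_{\mathsf M_0,\mathsf M_c}\rho$. On the event $i>n$, bound the trace by one. Elsewhere, insert the bound on $\rho$. The operators $Q_0$ and $\Delta$ contribute at most the first and last terms of the claim. The operators $Q_f$ contribute at most
$$\sum_{m_0,f}\Pr(m_0,f)\,\frac{2^n}{M_c}\sum_{m_c}\operatorname{tr}D_{m_0,m_c}Q_f\le\frac{2^n\max_f\operatorname{tr}Q_f}{M_c}.$$
If all $Q_f$ vanish, there is no need to split according to $i$. ∎

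All our quantum examples share one component. Let $\pi_1,\dots,\pi_q$ be the maximally mixed states on $q$ mutually orthogonal $r$-dimensional subspaces of $\mathbb C^{qr}$. A *rotated output* with *label* $w$ is a state $G_w\pi_jG_w^*$. The unitaries $G_w$ are part of the channel state, and we average over them with independent Haar measures.

Put $t_*=r^2/(18q)$. A label is *heavy* in an input word if it occurs more than $t_*$ times, and *light* otherwise. A word of length $n$ has at most $n/t_*$ heavy labels.

**Lemma 14.** Fix a word of length $n$ and a set of positions at which rotated outputs are produced. Suppose that $h$ of these positions have heavy labels. Let $\tau$ be the joint averaged state on the set, and $\tau_0$ the maximally mixed state on the same space. Then
$$\tau\le4^nq^h\,\tau_0+\Delta\quad\text{for some }\Delta\ge0\text{ with }\operatorname{tr}\Delta\le2^{-n}.$$

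The proof is in Appendix B.

In each example, $\mathcal H_B$ is a direct sum. We call the summand in which an output falls its *mode*. The *classical part* $c$ of Bob's output consists of all modes and all classical symbols received. Let $\Xi(c)$ be the state with classical part $c$ that is maximally mixed at the remaining positions. By Lemma 14, Bob's state given the classical part, averaged over the unitaries, satisfies
$$\rho\le4^nq^h\,\Xi(c)+\Delta,\qquad\operatorname{tr}\Delta\le2^{-n}.\tag{6}$$

### 6.1 Superposition versus time sharing

*Proof of Theorem 4.* The numbers $2^\Lambda$ and $2^{\Lambda/2}$ are integers. There are three classes of letters, and both receivers can tell the classes apart.

- There are $2^\Lambda$ *open* letters. Both receivers obtain the letter.
- There are $2^{\Lambda/2}$ *hidden* letters. Bob obtains the letter and Eve a fixed symbol.
- The *main* letters are $(u,v,j)\in[m]\times[m]\times[q]$, with label $(u,v)$. Eve obtains $u$, and Bob obtains
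$$\tfrac13|u\rangle\langle u|\ \oplus\ \tfrac13|v\rangle\langle v|\ \oplus\ \tfrac13G_{uv}\pi_jG_{uv}^* .$$

Number the three summands as modes 1, 2 and 3. The state $s=(G_{uv})$ ranges over all families of unitaries. The size is as claimed.

*Part 1.* The open and hidden letters give the two codes of length one. On the main letters, the mode is independent of the input, so $I(X;B)\le\frac13\log(m^2q)\le\Lambda$. Allowing all three classes adds at most $\log3$.

Eve's output is a function of the input and reveals the class. Since $q\le m$, every input distribution satisfies
$$I(X;B|E)\le\max\{\Lambda/2,\tfrac13\log(mq)\}=\Lambda/2 .$$
Therefore every code has $I(\mathsf M_c;B^n|\mathsf M_0)\le\iota+I(X^n;B^n|E^n)\le\iota+n\Lambda/2$. Both capacity bounds now follow from Fano's inequality and the Holevo bound.

*Part 2.* Let $Y=X$ be uniform on the main letters, and let $U=u$. Averaging over $j$ makes a rotated output maximally mixed. Hence, for every $s$,
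$$I(U;B)=\tfrac13\log m,\quad I(U;E)=\log m,\quad I(Y;B|U)=\tfrac13\log(mq),\quad I(Y;E|U)=0 .$$

*Part 3.* Fix an input word. Call $u\in[m]$ *dense* if more than $m/q$ labels $(u,v)$ are heavy. Since $n\le t_*m^2/q^2$, at most $m/q$ values of $u$ are dense. Each position holding a main letter is of exactly one kind:

- kind 1: its label is heavy and $u$ is dense;
- kind 2: its label is heavy and $u$ is not dense;
- kind 3: its label is light.

Let $n_o$ and $n_h$ count the open and hidden letters. For $a=1,2,3$, let $n_a$ count the positions in mode $a$, and let $i_a$ count those that are both in mode $a$ and of kind $a$. The exponent in (6) is $h=n_3-i_3$. Define
$$A=n_o\Lambda+n_h\Lambda/2+(n_1+n_2)\log m+(h-i_1)\log q,$$
$$A'=n_h\Lambda/2+n_2\log m+(h-i_2)\log q .$$
We will see that $A$ limits the total number of messages and $A'$ the number of confidential messages.

The sum $A+A'$ has one independent term for each position. An open or hidden letter contributes $\Lambda$. A main letter contributes $\log m$, $2\log m$ or $2\log q$ in modes 1, 2 or 3, reduced by at least $\log q$ when its mode equals its kind. Its mean contribution is therefore at most $\Lambda$, whatever its kind. All terms lie in $[0,2\log m]$, so Hoeffding's inequality gives
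$$\Pr\big(A+A'>n(\Lambda+1)\big)\le\exp\big(-n/(2\log^2m)\big).\tag{7}$$

The *profile* of a transmission consists of the set of heavy labels together with the class, mode and kind of each position. It determines $h$, $A$ and $A'$. Since $t_*\ge r/18\ge\log(m^2+1)$, there are at most $(m^2+1)^{n/t_*}\le2^n$ possible sets of heavy labels. Each position has $11$ possibilities, so at most $22^n$ profiles occur.

Fix a profile. At a position of mode 1 and kind 1, Bob's symbol has at most $m/q$ possible values. Hence at most $2^Aq^{-h}$ classical parts are compatible with the profile.

Now fix Eve's output word as well. It determines the open letters and all mode 1 symbols. At a position of mode 2 and kind 2, it reveals a non-dense $u$, which leaves at most $m/q$ values for $v$. Hence at most $2^{A'}q^{-h}$ classical parts remain.

Put $a_*=\log(M_0M_c)-8n$ and $a_*'=\log M_c-9n$. Let $Q_0$ be the sum of $4^nq^h\Xi(c)$ over all profiles with $A\le a_*$ and all compatible $c$. Let $Q_f$ be the corresponding sum over all profiles with $A'\le a_*'$ and all $c$ compatible with both the profile and $f$. Since $4\cdot22<2^7$,
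$$\operatorname{tr}Q_0\le2^{-n}M_0M_c,\qquad\operatorname{tr}Q_f\le2^{-2n}M_c .$$

The assumption on the rates gives $a_*+a_*'\ge n(\Lambda+1)$. Outside the event in (7), we therefore have $A\le a_*$ or $A'\le a_*'$, and (6) yields $\rho\le Q_0+Q_F+\Delta$. On that event, take $\Delta=\rho$. Lemma 13 and the inequality $3\cdot2^{-n}\le2/n$ complete the proof. ∎

*Proof of the lower bound on $N_1$ in Theorem 3.* Fix a power $q$ of $64$ with $\log q\ge54+9\delta$. Put $r=\lfloor d/(5q)\rfloor$, and let $m$ be the largest power of $64$ not exceeding $\min\{r,\sqrt{k/(3q)}\}$. For large $k,d$, Theorem 4 applies and gives a channel of size $(k,d)$.

Rates at most $\delta$ below those of part 2 satisfy $R_0+2R_c\ge\Lambda+18$. At length $n=\lfloor m^2r^2/(18q^3)\rfloor$, with $\iota\le\epsilon$, the bound in part 3 is below $1-\epsilon$ for large $d$. Thus $N_1>n\gtrsim\min\{k,d^2\}d^2$. ∎

### 6.2 A broadcast message alone

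*Proof of the lower bound on $N^0$ in Theorem 3.* Fix $q$ with $\log q\ge14+2\delta$. Put $r=\lfloor d/(2q)\rfloor$ and $m=\min\{r,\lfloor k/q\rfloor\}$. For large $k,d$ we have $m\ge q$ and $r\ge512$. On the letter $(u,j)\in[m]\times[q]$, with label $u$, each receiver obtains
$$\tfrac12|u\rangle\langle u|\oplus\tfrac12G_u\pi_jG_u^* .$$
With $U=Y=X$ uniform, $R_0(p)=\frac12\log(mq)$.

Take $n=\lfloor t_*m/q\rfloor$, so that at most $m/q$ labels are heavy. Define $A$ as a sum over positions. A light position contributes $\log m$ in the classical mode and $0$ in the other. A heavy position contributes $\log(m/q)$ and $\log q$, respectively. Every term lies in $[0,\log m]$ and has mean $\frac12\log m$.

A profile now records the set of heavy labels, the modes, and which positions are heavy. There are at most $8^n$ profiles, each compatible with at most $2^Aq^{-h}$ classical parts. Define $Q_0$ as before from the profiles with $A\le n(\frac12\log m+1)$. Then $\operatorname{tr}Q_0\le2^{n(\frac12\log m+6)}$.

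If the broadcast rate is at least $R_0(p)-\delta\ge\frac12\log m+7$, then Lemma 13, (6) and Hoeffding's inequality give
$$1-e_B\le2\cdot2^{-n}+\exp(-2n/\log^2m).$$
For large $d$ this is below $1-\epsilon$. Hence $N^0>n\gtrsim\min\{k,d\}d^2$. ∎

### 6.3 Confidential messages at multi-letter rates

In the next example, both receivers see parts of an address and of a tag. Bob's tag is independent of the address, while Eve's is a function of the whole address. The difference helps Alice only if she uses enough labels for addresses to collide.

*Proof of the lower bounds on $N_l$ in Theorem 5 and on $N^c$ in Theorem 3.* Put $\kappa=2^{-l-2}$ and fix $q$ with $2\kappa\log q\ge5+\delta$. Let
$$r=\lfloor d/(2q)\rfloor,\qquad m=\min\big\{r,\ \lfloor(k/(lq))^{1/l}/q\rfloor\big\}.$$
The letters are $(w,i,j)\in[(mq)^l]\times[l]\times[q]$, with label $w$. A channel state consists of unitaries $G_w$, a bijection
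$$w\mapsto(\alpha(w),\beta(w))\in[m]^l\times[q]^l,$$
and a function $\varphi:[m]^l\to[q]^l$. We call $\alpha(w)$ the address of $w$. With subscripts denoting coordinates, the outputs are
$$W_B(w,i,j)=\tfrac12|\alpha_i(w),\beta_i(w)\rangle\langle\alpha_i(w),\beta_i(w)|\ \oplus\ \tfrac12G_w\pi_jG_w^*,$$
$$W_E(w,i,j)=\tfrac12|\alpha_i(w),\varphi_i(\alpha(w))\rangle\langle\alpha_i(w),\varphi_i(\alpha(w))|\ \oplus\ \tfrac12|\bot\rangle\langle\bot| .$$
This compound channel has size $(k,d)$. Call the first summand mode 1 and the second mode 2.

*The $l$-letter rate.* Let $U$ be constant, let $Y=(w,j_1,\dots,j_l)$ be uniform, and set $X_i=(w,i,j_i)$. Given the modes, Bob's average state is maximally mixed. Hence, for every channel state,
$$I(Y;B)=\tfrac l2\log(mq)+\tfrac l2\log q .$$
Eve obtains at most $\log(mq)$ bits from each position in mode 1. When all $l$ positions are in mode 1, her output is a function of $\alpha(w)$ and carries at most $l\log m$ bits. Thus $I(Y;E)\le\frac l2\log(mq)-2^{-l}\,l\log q$, and
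$$R_c(p)\ge(\tfrac12+4\kappa)\log q.\tag{8}$$

*The coupling.* Average over independent uniform choices of the bijection, of $\varphi$ and of the unitaries. Fix an input word of length $n$. Draw the bijection, and draw one sequence of modes for both receivers.

In each fibre $\alpha^{-1}(z)$, choose as *representative* $w_z$ the smallest heavy label if there is one, and the smallest label otherwise. Set $\varphi(z)=\beta(w_z)$.

Given $\alpha$, the restrictions of $\beta$ to the fibres are independent uniform bijections onto $[q]^l$. The representatives depend only on $\alpha$ and the input word. So $\varphi$ is uniform and independent of $\alpha$. Eve's channel depends only on $(\alpha,\varphi)$, and her view therefore has the correct law. Let $\rho$ be Bob's state given the bijection and the modes, averaged over the unitaries. Then $\mathbb E\rho=\bar B(\mathbf x)$.

Call a position *exceptional* if it is in mode 1 and its label is not a representative, or if it is in mode 2 and its label is heavy. At all other mode 1 positions, Bob and Eve receive the same symbol.

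The number of positions that are light and in mode 1, or heavy and in mode 2, is binomial with parameters $(n,\frac12)$. Every other exceptional position has a heavy label that shares its address with another heavy label. Two distinct labels share an address with probability at most $m^{-l}$. So the expected number of such positions is at most $n^2/(t_*m^l)$. By the inequalities of Hoeffding and Markov, there are at most $(\frac12+2\kappa)n$ exceptional positions, except with probability at most
$$\xi_0=e^{-2\kappa^2n}+\frac{n}{\kappa t_*m^l}.$$

*The operators.* Put $Q_0=0$. A view $f$ determines the modes. For each set $\Sigma$ of at most $(\frac12+2\kappa)n$ positions, let $h$ be the number of its positions in mode 2. Consider the $q^{|\Sigma|-h}$ classical parts $c$ obtained from Eve's word by choosing the second component freely at the mode 1 positions of $\Sigma$. Let $Q_f$ be the sum of $4^nq^h\Xi(c)$ over all these $\Sigma$ and $c$. Then
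$$\operatorname{tr}Q_f\le8^nq^{(1/2+2\kappa)n}.$$
By (6), with $\Sigma$ the set of exceptional positions, the hypothesis of Lemma 13 holds with $\xi=\xi_0+2^{-n}$.

If the confidential rate is at least $R_c(p)-\delta$, then (8) and the choice of $q$ give
$$1-e_B\le\frac{\iota+1}n+2\cdot2^{-n}+e^{-2\kappa^2n}+\frac{n}{\kappa t_*m^l}.$$
Take $n=\lfloor(1-\epsilon)\kappa t_*m^l/2\rfloor$. For $\iota\le\epsilon$ and large $d$, the right side is below $1-\epsilon$. Thus $N_l>n\gtrsim\min\{k,d^l\}d^2$. The case $l=1$ gives the bound on $N^c$. ∎

This completes the proofs of Theorems 3 and 5.

### 6.4 One-bit outputs

*Proof of Theorem 6.* The letters are $(w,i)\in\{0,1\}^l\times[l]$. A channel state is a pair $(\beta,\varphi)$ of maps from $\{0,1\}^l$ to itself, where $\beta$ is a bijection and $\varphi$ takes at most $2^j$ values. Bob receives the bit $\beta_i(w)$ and Eve the bit $\varphi_i(w)$.

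For uniform $Y=w$ and $X_i=(w,i)$, we have $I(Y;B)=l$ and $I(Y;E)\le j$. This proves part 1.

For part 2, let $\beta$ be uniform. Let $\varphi$ be a uniform map into $[2^j]$, followed by a uniform injection of $[2^j]$ into $\{0,1\}^l$. A word of length $n$ contains at most $n$ different values of $w$. The first map is injective on these except with probability at most $n^22^{-j-1}$. Conditioned on injectivity, $\varphi$ and $\beta$ have the same distribution on these values.

So, on every input word, the averaged outputs of Bob and Eve are within $n^22^{-j-1}$ in total variation. Eve can run Bob's decoder, and she then finds $\mathsf M_c$ with average probability at least $1-e_B-n^22^{-j-1}$. By Pinsker's inequality, that probability is at most $1/M_c+\sqrt\iota$. For $M_c\ge2$ and $e_B,\iota\le\frac1{25}$, this forces $n^22^{-j-1}\ge\frac14$.

For the last assertion, apply Proposition 12 with $d=2$ and $\epsilon=\frac1{25}$. It gives a length $n_1$, depending only on $L$ and $\delta$, such that $R_c(p)>\delta$ for some $p$ on at most $L$ letters implies a good code of length $n_1$ with $M_c\ge2$. Choose $j$ with $2^{(j-1)/2}>n_1$, and put $l=\lceil j/\delta\rceil$. ∎

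## 7 Block length for compound quantum broadcast channels

Now let the members of the uncertainty set be completely positive trace preserving maps $\mathcal N_s$. For input states $\rho_y$ on $l$ copies of the input system, evaluate (1) on $\mathcal N_s^{\otimes l}(\rho_y)$. Encoders may prepare arbitrary input states. Let $N_l^{\mathrm q}(d)$ be the analogue of $N_l$ for output dimensions at most $d$ and arbitrary finite input dimension.

**Corollary 15.** In both scenarios, for large $d$,
$$N_1^{\mathrm q}(d)\asymp d^4,\qquad d^{l+2}\lesssim N_l^{\mathrm q}(d)\lesssim d^{4l}.$$

*Proof.* For the upper bounds, apply the single-letter bound of Proposition 12 to the cqq channels $y\mapsto\mathcal N_s^{\otimes l}(\rho_y)$, and pad as before. For the lower bounds, precede the channels of Section 6 by a measurement in a fixed input basis. Every quantum encoder then acts as a stochastic classical encoder. ∎

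## 8 Concluding remarks and future work

The cost $kd^2$ associated with the nets of [1] is the true order of the worst-case block length for the $l$-letter region whenever $k\le d^l$. For the single-letter region, it is the true order up to $k$ of order $d^2$, after which the length stays at order $d^4$.

The delay in Theorem 4 is caused by the unknown state. If $s$ is known, Lemma 8 applies with $\Gamma=1$, and Chebyshev's inequality can replace Lemma 9. No randomization against Eve is needed in that example, so the point in part 2 is approached at length $O(\log^2d)$. For large constant $q$ and length of order $d^4$, ignorance of $s$ thus costs order $d^4$ bits in $\log M_0+2\log M_c$. A universal version of position-based decoding and convex splitting, as proposed in [1], must allow for a penalty of this size on these channels.

Two questions remain open. For $l\ge2$ and unrestricted alphabets, we have shown only that the exponent of $d$ lies between $l+2$ and $4l$. Also, our bounds concern the worst case, and structured uncertainty sets may admit much shorter codes. It would be useful to identify a quantity that determines the required length for a given set.

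## A Auxiliary results

We use the following known inequalities.

**(A1) Hayashi–Nagaoka [19].** For $0\le A\le\mathbb 1$ and $B\ge0$,
$$\mathbb 1-(A+B)^{-1/2}A(A+B)^{-1/2}\le2(\mathbb 1-A)+4B .$$

**(A2) Gentle measurement [20].** For a state $\rho$ and $0\le A\le\mathbb 1$, we have $\|\rho-\sqrt A\rho\sqrt A\|_1\le2\sqrt{1-\operatorname{tr}\rho A}$.

**(A3) Continuity of entropy [20].** If $\frac12\|\rho-\sigma\|_1\le x$ in dimension $D$, then $|S(\rho)-S(\sigma)|\le x\log D+2\sqrt x$. This is a weak form of the Fannes–Audenaert inequality.

**(A4) Bounded differences [21].** Suppose that a function of $K$ independent variables changes by at most $b$ when one variable is changed. Then it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(Kb^2))$, and likewise for the lower tail. For sums this is Hoeffding's inequality.

**(A5) Pinching [12].** If $\mathcal P$ is the pinching by $v$ orthogonal projections summing to $\mathbb 1$, then $A\le v\,\mathcal P(A)$ for all $A\ge0$.

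**(A6) Concentration on the unitary group.** If $g$ is $b$-Lipschitz on $U(D)$ in Hilbert–Schmidt norm, then under Haar measure
$$\mathbb Ee^{t(g-\mathbb Eg)}\le e^{3t^2b^2/D}.$$
This is the Herbst bound [21] for the logarithmic Sobolev inequality with constant $6/D$ proved in [22, Theorem 15].

## B Universal tests and random rotations

*Proof of Lemma 7.* We follow [11]. We may enlarge the bound by assuming $\dim\mathcal H=d$. The $t$-th tensor power of a purification of $\rho$ lies in the symmetric subspace of $(\mathcal H\otimes\mathcal H)^{\otimes t}$. Hence $\rho^{\otimes t}\le\binom{t+d^2-1}{t}\omega_t$, where $\omega_t$ is the marginal of the maximally mixed state on that subspace.

If the letter $x$ occurs $t_x$ times in $\mathbf x$, place $\omega_{t_x}$ on its positions, and let $\Omega(\mathbf x)$ be the tensor product. The resulting factor $\prod_x\binom{t_x+d^2-1}{t_x}$ counts a subset of the monomials of degree $n$ in $kd^2$ variables. It is therefore at most $\binom{n+kd^2}{kd^2}$. ∎

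*Proof of Lemma 8.* Put $Q=\mathbb EP_Z$. Obtain $Q'$ by rounding each eigenvalue of $Q$ up to the nearest number $2^i/D$ with $i\ge0$ an integer. Then $Q\le Q'$ and $\operatorname{tr}Q'\le3$, and $Q'$ has $v\le2+\log D$ distinct eigenvalues.

Let $P_z'$ be the pinching of $P_z$ by the eigenprojections of $Q'$. It commutes with $Q'$, and $\mathbb EP_Z'=Q$. Define $T_z=\{P_z'-\lambda Q'\ge0\}$. Then
$$\mathbb ET_Z\le\lambda^{-1}\,\mathbb E\,Q'^{-1/2}P_Z'Q'^{-1/2}\le\lambda^{-1}\mathbb 1 .$$

For $t>0$, commutativity gives $\mathbb 1-T_z\le A_z+A$, where $A_z=\{P_z'<t\}$ and $A=\{Q'>t/\lambda\}$. The rank of $A$ is at most $3\lambda/t$, so
$$\operatorname{tr}\sigma A\le\operatorname{tr}\sigma\{\sigma>\nu\}+3\lambda\nu/t .$$
Let $\Pi_z=\{\rho_z\ge\mu\}$. By (A5), $\Pi_z\le\rho_z/\mu\le\Gamma vP_z'/\mu$. Hence $\|\Pi_zA_z\Pi_z\|_\infty=\|A_z\Pi_zA_z\|_\infty\le\Gamma vt/\mu$. Since $\Pi_z$ commutes with $\rho_z$,
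$$\operatorname{tr}\rho_zA_z\le\operatorname{tr}\rho_z\{\rho_z<\mu\}+\Gamma vt/\mu .$$
Average over $Z$, add the two estimates and optimize $t$. ∎

*Proof of Lemma 9.* Choose an eigenvector of $\rho_i$ with probability equal to its eigenvalue, and let $\zeta_i$ be minus the logarithm of that eigenvalue. The $\zeta_i$ are i.i.d., nonnegative and have mean $h$. The quantity to be bounded is $\Pr(|\sum_i\zeta_i-nh|>n\eta)$.

The dimension bound gives $\Pr(\zeta_i>l\log n+t)\le2^{-t}$. Truncate each $\zeta_i$ at $b=l\log n+\log^2n$. This changes the sum with probability at most $n2^{-\log^2n}$. It changes each mean by at most $2\cdot2^{-\log^2n}$, which is below $\eta/2$ for large $n$. Hoeffding's inequality bounds the remaining probability by $2\exp(-n\eta^2/(2b^2))$. ∎

*Proof of Lemma 10.* We have $S(\sigma)-\mathbb ES(\hat\rho)=\mathbb ED(\hat\rho\|\sigma)\ge0$. The relative entropy is at most the Petz Rényi divergence of order two, $\log\operatorname{tr}\hat\rho^2\sigma^{-1}$, with the inverse taken on the support. Independence and $\rho_1^2\le\rho_1$ give
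$$\mathbb E\operatorname{tr}\hat\rho^2\sigma^{-1}\le1+\frac1K\mathbb E\operatorname{tr}\rho_1^2\sigma^{-1}\le1+\frac dK .$$
Jensen's inequality proves the first claim.

Let $\rho'$ be the average of all states except one. By the standard bounds on the entropy of a mixture, $S(\hat\rho)-(1-\frac1K)S(\rho')$ lies between $0$ and $\frac1K\log d$ plus the binary entropy of $\frac1K$. The upper end is at most $\log(edK)/K$, which proves the second claim. ∎

*Proof of Lemma 14.* Put $D=qr$. The state $\tau$ is a tensor product over labels. Consider one factor,
$$\tau'=\mathbb E\bigotimes_{i=1}^tG\pi_{j_i}G^* .$$
By invariance of Haar measure,
$$D^t\operatorname{tr}\tau'^2=\mathbb E\prod_{i=1}^tg_i(G),\qquad g_i(G)=D\operatorname{tr}(\pi_{j_i}G\pi_{j_i}G^*).$$
The $g_i$ have a common distribution, take values in $[0,q]$ and have mean one. Their Lipschitz constant is at most $2D\|\pi_j\|_\infty\|\pi_j\|_2=2Dr^{-3/2}$.

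The expectation is thus always at most $q^t$. By Hölder's inequality, $x\le e^{x-1}$ and (A6), it is also at most
$$\mathbb Eg_1^t\le\mathbb Ee^{t(g_1-1)}\le\exp(12qt^2/r^2).$$
For a light label, $t\le t_*$, and the last expression is at most $e^{2t/3}\le2^t$.

Let $D'$ be the dimension of the space on which $\tau$ acts. Multiplying over labels gives $D'\operatorname{tr}\tau^2\le2^nq^h$. Now use $\tau\le a\mathbb 1+\tau^2/a$ with $a=4^nq^h/D'$, and take $\Delta=\tau^2/a$. ∎

## References

[1] H. Boche, G. Janßen, S. Saeedinaeeni, Universal superposition codes: capacity regions of compound quantum broadcast channel with confidential messages, *J. Math. Phys.* 61, 042204 (2020); arXiv:1911.07753.

[2] I. Csiszár, J. Körner, Broadcast channels with confidential messages, *IEEE Trans. Inf. Theory* 24 (1978).

[3] R. F. Schaefer, H. Boche, Robust broadcasting of common and confidential messages over compound channels: strong secrecy and decoding performance, *IEEE Trans. Inf. Forensics Secur.* 9 (2014).

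[4] I. Bjelaković, H. Boche, Classical capacities of compound and averaged quantum channels, *IEEE Trans. Inf. Theory* 55 (2009).

[5] M. Hayashi, Universal coding for classical-quantum channel, *Commun. Math. Phys.* 289 (2009).

[6] M. Hayashi, N. Cai, Universal classical-quantum superposition coding and universal classical-quantum multiple access channel coding, arXiv:2011.00410.

[7] T. Matsuura, M. Hayashi, M.-H. Hsieh, Universal classical-quantum channel resolvability and private channel coding, arXiv:2510.02883.

[8] K. Watanabe, T. Matsuura, R. Takagi, All you need is the universal correlation detector: a unified approach to universalize communication protocols over quantum channels, arXiv:2609.29954.

[9] J. Rizzo, F. Girardi, L. Lami, J. Eisert, L. Leone, Universal quantum coding, arXiv:2609.38038.

[10] K. Watanabe, M. Hayashi, T. Matsuura, H.-C. Cheng, Universality sacrifices reliability in classical-quantum channel coding, arXiv:2610.01941.

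[11] M. Christandl, R. König, R. Renner, Postselection technique for quantum channels with applications to quantum cryptography, *Phys. Rev. Lett.* 102, 020504 (2009).

[12] M. Hayashi, Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing, *J. Phys. A* 35 (2002).

[13] R. Ahlswede, Elimination of correlation in random codes for arbitrarily varying channels, *Z. Wahrsch. Verw. Gebiete* 44 (1978).

[14] A. M. Childs, A. W. Harrow, P. Wocjan, Weak Fourier–Schur sampling, the hidden subgroup problem, and the quantum collision problem, *Proc. STACS* (2007).

[15] J. Haah, A. W. Harrow, Z. Ji, X. Wu, N. Yu, Sample-optimal tomography of quantum states, *IEEE Trans. Inf. Theory* 63 (2017).

[16] M. Hayashi, H. Tyagi, S. Watanabe, Strong converse for a degraded wiretap channel via active hypothesis testing, *Proc. Allerton* (2014).

[17] T. Cubitt, D. Elkouss, W. Matthews, M. Ozols, D. Pérez-García, S. Strelchuk, Unbounded number of channel uses may be required to detect quantum capacity, *Nat. Commun.* 6, 6739 (2015).

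[18] D. Elkouss, S. Strelchuk, Superadditivity of private information for any number of uses of the channel, *Phys. Rev. Lett.* 115, 040501 (2015).

[19] M. Hayashi, H. Nagaoka, General formulas for capacity of classical-quantum channels, *IEEE Trans. Inf. Theory* 49 (2003).

[20] M. M. Wilde, *Quantum Information Theory*, Cambridge University Press (2013).

[21] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press (2013).

[22] E. S. Meckes, M. W. Meckes, Spectral measures of powers of random matrices, *Electron. Commun. Probab.* 18 (2013); arXiv:1210.2681.
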